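# Learning Every Computable Probability at the Cost of Testing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vitányi and Chater showed that a probability distribution can be identified from a sample if the learner has an effective list of candidates containing it. No such list contains all computable distributions, and for that class identification is impossible. This leaves open whether the mere computability of a source is of any use to a computable learner. We determine how much use it is for i.i.d. data. First, a single algorithm learns every computable distribution with the precision to which that distribution could be tested if it were known in advance, up to an arbitrarily slowly growing factor. No algorithm improves on the testing rate, and algorithms that always halt cannot improve on the rate of the sample frequencies. Second, learning a distribution on $N$ points that has a $k$-bit program takes $\sqrt{Nk}$ samples, up to logarithmic factors. This is the geometric mean of the $k$ samples used by an ideal incomputable learner and the $N$ samples used by counting. Third, a single algorithm produces correct sentences it has never heard from every computable source for which the expected number of sentences heard exactly twice tends to infinity. This condition is exact for languages with arbitrary computable exceptions.

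*Keywords:* learning, computable probability, identity testing, sample complexity, Kolmogorov complexity, language generation, Zipf's law

## I. Introduction

A learner hears sentences drawn from an unknown distribution. It knows only that they come from some mechanical process with access to random bits. Can it do more than count what it has heard? In particular, can it find out which of the sentences it has not heard are possible, and how likely they are?

An ideal learner can, by looking for the shortest program that explains the data [CV07]. But that search is incomputable. Vitányi and Chater [VC17] asked what an algorithm can achieve. They first aimed at identifying every computable probability in the limit. This turned out to be impossible [BFMS18], and their theorems assume an effective list of halting programs that includes the source. Such a list is built-in knowledge, and it necessarily omits some computable sources.

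We return to the class of all computable sources. Since exact identification is ruled out, we ask for the best accuracy attainable from $n$ examples.

### A. Background: The learner cannot wait for every hypothesis

Comparing hypotheses takes few data. If $2^k$ distributions are at hand and one is correct, then $O(k)$ examples suffice to choose a good one [Ya85, DL01]. The difficulty is to have them at hand. A learner that runs all short programs receives their proposals one at a time, and it is never told that the last has arrived. It must therefore judge whether a proposal is good without knowing its future competitors.

That is the statistical problem of *identity testing*. It takes more data than comparing, but it can take far fewer than counting. We show that it is the whole cost of learning without a list.

### B. Preview and examples

Suppose sentence frequencies obey Zipf's law with exponent $1.1$, and an unknown program determines which sentence has which rank. Counting reaches error $\epsilon$ after about $\epsilon^{-11}$ examples. Our learner needs about $\epsilon^{-6}$. Its error is eventually negligible compared with the total probability of the unheard sentences, so it learns their distribution too.

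The following observation makes this possible. Suppose a hypothesis spreads its probability evenly over $N$ sentences, of which only half are in the language. The true sentences then repeat at least twice as often as predicted. The excess is visible after about $\sqrt N$ examples, when almost all of the language is still unheard. Repetitions thus supply negative evidence.

## II. The Formal Framework

### A. Preliminaries

Sentences are coded by elements of $\mathcal N=\{0,1,\ldots\}$. A source is a probability mass function $p=(p_a)_{a\in\mathcal N}$, and a sample $x_1,\ldots,x_n$ is drawn i.i.d. from it. Error is measured by the total variation distance
$$d(p,q)=\tfrac12\sum_a|p_a-q_a|=\sum_a(q_a-p_a)_+ .$$

A *table* is a probability mass function with finite support and rational values. A *learner* is an algorithm that reads a sample and either outputs a table or runs forever. Running forever counts as failure. A learner may toss coins, and it is *total* if it halts with probability 1 on every input.

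Logarithms are binary, and $K$ is prefix Kolmogorov complexity [LV08]. Put
$$K_n(p)=\min\{K(q\mid n): q \text{ is a table and } d(p,q)\le n^{-2}\}.$$
If $p$ is computable, then $K_n(p)$ is bounded in $n$.

**Definition 1.** The *counting rate* and the *testing rate* of $p$ are
$$\eta_n(p)=\sum_a\min\{p_a,\sqrt{p_a/n}\},\qquad
\rho_t(p)=\sup\Big\{\sum_a p_au_a:\ 0\le u_a\le1,\ \ t^2\sum_a p_a^2u_a^4\le1\Big\},$$
where $t>0$ is real.

The table of sample frequencies has expected error at most $\eta_n(p)$. The number $\rho_n(p)$ measures how much probability can be moved, in unknown directions, before $n$ examples reveal the change. It is a variational form of the local radius of identity testing [VV17, CC20], up to constants and a correction when one point has nearly all the mass. Our proofs use only Definition 1.

We have $n^{-1/2}\le\rho_n(p)\le\eta_n(p)$. Rescaling $u$ shows, for $b\ge1$ and $0\le u_a\le 1$, that
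$$t^2\sum_a p_a^2u_a^4\le b\quad\text{implies}\quad\sum_a p_au_a\le b^{1/4}\rho_t(p).\tag{II.1}$$
In particular $\rho_{t/b}\le\sqrt b\,\rho_t$. For every finite $H\subseteq\mathcal N$, Hölder's inequality gives
$$\rho_t(p)\le p(\mathcal N\setminus H)+t^{-1/2}\Big(\sum_{a\in H}p_a^{2/3}\Big)^{3/4}\le p(\mathcal N\setminus H)+|H|^{1/4}t^{-1/2}.\tag{II.2}$$

No lower bound can hold at a single computable source, since a learner may have it built in. We therefore consider all sources of a given shape.

**Definition 2.** For $f:\mathcal N\to[-1,1]$, the *variant* $p^f$ of $p$ is given by
$$p^f_{2a}=p_a(1+f_a)/2,\qquad p^f_{2a+1}=p_a(1-f_a)/2 .$$

Think of $a$ as a meaning and of $2a,2a+1$ as two *forms* that might express it. If $f_a=0$, both are used equally. If $f_a=\pm1$, one of them is *excluded*. This models exceptions such as the one discussed in [VC17]: *like* accepts both *singing* and *to sing*, while *enjoy* accepts only the first.

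All variants have the same rates up to a factor 2:
$$\rho_n(p)\le\rho_n(p^f)\le2\rho_n(p),\qquad \eta_n(p)\le\eta_n(p^f)\le2\eta_n(p).\tag{II.3}$$
For the first inequality, use $u_a$ for both forms. For the second, if $u$ is feasible for $p^f$, then $u_{2a}(1+f_a)/2$ and $u_{2a+1}(1-f_a)/2$ are each feasible for $p$. The inequalities for $\eta_n$ hold because its summand is increasing and subadditive.

### B. Related work

Identification from an effective list is treated in [An88, VC17]. Without a list it fails even for biased coins [BFMS18], and an oracle repairs this exactly when it is high [BFS18]. There is an algorithm that eventually outputs only measures for which the data are typical [BFMS18], but that result bounds neither the randomness deficiency nor the distance to the source. Accuracy guarantees in terms of program length are known for incomputable learners; see [CV07] and recently [GNO26]. For computable learners on all computable distributions, we know of no earlier rate better than those for arbitrary distributions [VV16, CKW20].

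The closest work concerns classifiers. Soloveichik [So08] learns every computable classifier by running all programs in parallel and validating them, following Levin's universal search [Le73, GR97]. He and Ryabko [Ry05] prove that computability costs samples, using targets that simulate the learner. We use both ideas, and Theorem 3(iii) is an analogue of Ryabko's theorem. A classifier can be validated by counting its mistakes, however, so the testing rate does not arise there. That predictors gain power by sometimes not halting is familiar for deterministic sequences [CS83].

Our test uses the statistic of Valiant and Valiant [VV17] with modified weights. Identity tests with very small error probability are given in [DGPP18] for the worst case and in [TH26] for individual hypotheses. Theorem 3(i) could also be obtained by combining [DGPP18] with universal search. For Theorem 1 we need an error bound in terms of the unknown source, whichever hypothesis is tested, and we prove it directly. The statistical methods in the lower bounds are mixtures [IS03, Pa08], Assouad's method [As83], and moment matching [WY19, CJKL22].

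Kleinberg and Mullainathan [KM24] generate new sentences given a list of languages with a membership test; see [KMV24] for random data. Our generator has no such list. Kalai and Vempala [KV24] show that calibrated models of arbitrary, patternless facts must hallucinate at about the rate of the unseen probability mass. Example 1 shows that computability alone can remove this barrier.

### C. Results

Theorems 1 and 2 determine the best rate for learning all computable sources. Theorem 3 determines the cost of the length of the source's program. The results are summarized below, omitting slowly growing factors. The last row is the classical bound for choosing among $2^k$ hypotheses [Ya85, DL01].

| Learner | Error on computable sources | Samples for $N$ points and $k$ bits |
|---|---|---|
| Computable and total | $\eta_n(p)$ | $N$ |
| Computable | $\rho_n(p)$ | $\sqrt{Nk}$ |
| With a halting oracle | at most $n^{-1/2}$ | at most $k$ |

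Theorem 4 determines when new correct sentences can be produced. The proofs are in Appendix C.

## III. All Computable Probability Mass Functions

**Theorem 1 (Learning at the Testing Rate).** *There are a constant $C$ and a deterministic learner, with an additional integer input $1\le k\le n$, such that the following hold for every probability mass function $p$.*

*(i) The probability that the learner halts with a table $q$ satisfying*
$$d(p,q)>C\Big(\rho_{n/\sqrt k}(p)+\sqrt{k/n}\Big)$$
*is at most $2^{-k}$.*

*(ii) If $K_n(p)\le k$, then the learner halts with probability at least $1-14/k$.*

The learner runs all programs of length at most $k$ and adopts the first table that passes a test. One half of the test looks for excess repetitions. The other half rejects tables that are much harder to test than the source is. Part (i) assumes nothing about $p$, so a source without a short program may keep the learner waiting but is unlikely to mislead it.

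**Corollary 1.** *Let $h:\mathcal N\to\mathcal N$ be computable and tend to infinity. There is a learner that, for every computable $p$, outputs a table within distance $h(n)\rho_n(p)$ of $p$ with probability tending to 1.*

Indeed, take $k=\min\{n,h(n)\}$ for large $n$. By (II.1), the bound in (i) is at most $2C\sqrt k\,\rho_n(p)$, which is eventually below $h(n)\rho_n(p)$.

This rate is optimal for every shape of source.

**Theorem 2 (Optimality for Every Shape).** *Let $p$ be computable and $c=1/160$. For every learner there is a computable $f:\mathcal N\to[-\frac12,\frac12]$ such that, for infinitely many $n$, the learner has probability less than $2/3$ of outputting a table within distance $c\rho_n(p)$ of $p^f$ from $n$ draws of $p^f$. For total learners the same holds with $\eta_n(p)$ in place of $\rho_n(p)$.*

The learner may know $p$. By (II.3), the bounds can equally be expressed in the rates of the actual source $p^f$.

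The reason for the theorem is that a wrong answer, once given, can be discovered by simulation. A learner that answers correctly for one source will often give the same answer for nearby sources that no test separates from it. A program can search for such a source, move to it, and repeat this at ever finer scales.

**Example 1.** Let $p$ be computable, with its $j$th largest probability of order $j^{-\alpha}$, where $1<\alpha<3/2$. Then
$$\eta_n(p)\asymp n^{-(\alpha-1)/\alpha},\qquad \rho_n(p)\asymp n^{-(\alpha-1)/(\alpha-1/2)} .$$
For the second formula, let $H$ consist of the $\lceil n^{2/(2\alpha-1)}\rceil$ most probable points. Apply (II.2) for the upper bound, and (II.1) to the indicator of $\mathcal N\setminus H$ for the lower bound.

The set $U$ of unheard sentences always has $p(U)=\Omega(n^{1-\alpha})$, since at most $n$ sentences have been heard. Take $h(n)=\lceil\log n\rceil$ in Corollary 1. With probability tending to 1, the output $q$ satisfies
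$$d\big(p(\cdot\mid U),q(\cdot\mid U)\big)\le 2d(p,q)/p(U)=o(1).$$
So the distribution of the unheard sentences is learned without knowledge of $\alpha$ or of any grammar formalism. ◇

**Example 2.** Theorem 1 also covers some incomputable sources. Let $p$ be the output distribution of any randomized program, conditioned on halting, an event of probability $z>0$. Given $n$ and the integer $\lceil zn^3\rceil-1$, one can enumerate halting computations until probability at most $n^{-3}$ is missing. Hence $K_n(p)=O(\log n)$. The same bound holds for every member of a computable family indexed by $[0,1]^j$ and Lipschitz in $d$, with arbitrary real parameters.

Use the first $2^i$ examples, where $i=\lfloor\log n\rfloor$, and put $k=i^2$. By the Borel–Cantelli lemma, for each of these sources the learner almost surely halts with error $O(\rho_n(p)\log n)$ for all large $n$. ◇

## IV. Program Length and Sample Size

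Corollary 1 treats the length of the source's program as a constant. For a natural language it is a large one, so its cost matters. In this section the learner is told $N$ and $k$. It *succeeds* on a source if it outputs a table within distance $1/5$ with probability at least $2/3$. Let $\mathcal P(N,k)$ be the set of tables $p$ on $\{0,\ldots,N-1\}$ with $K(p)\le k$.

**Theorem 3 (Geometric Mean Law).** *Let $\log^2N\le k\le N$.*

*(i) There are a learner and a constant $C'$ such that, for all large $N$, the learner succeeds on all of $\mathcal P(N,k)$ when $n\ge C'\sqrt{Nk}$.*

*(ii) Every learner, for all large $N$, fails on some member of $\mathcal P(N,k)$ when $n\le\sqrt{Nk}/\lceil\log N\rceil^3$.*

*(iii) Every total learner, for all large $N$, fails on some member of $\mathcal P(N,k)$ when $n\le N/100$.*

One might expect $k+\sqrt N$ examples to suffice: $k$ to choose a hypothesis and $\sqrt N$ to test it. Part (ii) shows that they do not. A source far from uniform may betray itself only by about $n^2/N$ extra repetitions. If $k$ is somewhat larger than this number, a $k$-bit program can explain those repetitions by listing a few unusually frequent sentences. The learner has to accept that explanation, because it might be true. The actual source may have a much shorter program, which has not yet halted.

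**Example 3.** Suppose the learner sees $n$ independent texts of length $\lfloor\gamma\log n\rfloor$, with $\gamma$ rational. They come from a computable stationary ergodic measure on a finite alphabet, with entropy rate $\mathcal H>0$. By the Shannon–McMillan theorem, almost all the probability lies on $n^{\gamma\mathcal H+o(1)}$ texts, each of probability $n^{-\gamma\mathcal H+o(1)}$. Counting therefore fails once $\gamma>1/\mathcal H$. By (II.2), Theorem 1 with $k=\lceil\log n\rceil$ gives vanishing error for every $\gamma<2/\mathcal H$. Thus the learner can handle texts twice as long. ◇

## V. Production

A *generator* is a coin-tossing algorithm that reads a sample and may output a sentence. It is *productive on* $p$ if, with probability tending to 1, it outputs a sentence that has positive probability and is absent from the sample. Let
$$\Phi_n(p)=\binom n2\sum_ap_a^2(1-p_a)^{n-2}$$
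be the expected number of sentences heard exactly twice.

**Theorem 4 (Productivity).** *(i) There is a single generator that is productive on every computable $p$ with $\Phi_n(p)\to\infty$.*

*(ii) Let $p$ be computable and everywhere positive. There is a generator productive on all variants $p^f$ with computable $f:\mathcal N\to\{-1,0,1\}$ if and only if $\Phi_n(p)\to\infty$. No total generator is productive on all these variants.*

In (i), repetitions certify that only a small fraction of the rare sentences proposed by a program are impossible. In (ii), if repetitions remain scarce, a fixed fraction of the rare forms can be excluded without the generator noticing.

**Example 4.** The condition holds whenever $p_{a+1}/p_a\to1$, because the number of probabilities between $1/n$ and $2/n$ then tends to infinity. This includes all Zipf laws, and also $p_a\propto2^{-\sqrt a}$. It fails for $p_a\propto2^{-a}$. The possible languages in Theorem 4(ii) are the same in all these cases. Whether their exceptions can be mastered depends only on the frequencies of the meanings. ◇

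## VI. Conclusion

Computability of the source is enough to support generalization beyond the sample, even when the learner must be computable too. The attainable accuracy is that of testing a proposed source. To attain it, the learner must be allowed to continue searching when it has found no acceptable explanation.

The results place no bound on running time, and they concern independent examples. The corresponding rates for a single dependent sequence remain to be determined, as does the exact logarithmic factor in Theorem 3.

## Appendix

### A. Computability

A computable probability mass function has computable tail sums, so it can be effectively approximated by tables. Its rates $\eta_n(p)$ and $\rho_n(p)$ are computable uniformly in $n$. For $\rho_n$, restricting $u$ to finitely many coordinates loses at most a tail sum. What remains is the maximum, over a finite-dimensional cube, of the computable function
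$$\sum_a p_au_a\Big/\max\Big\{1,\big(n^2\sum_a p_a^2u_a^4\big)^{1/4}\Big\}.$$

Let $\mathcal F$ be $[-\frac12,\frac12]^{\mathcal N}$ or $\{-1,0,1\}^{\mathcal N}$. A *box* restricts finitely many coordinates, to nonempty relatively open rational intervals in the first case and to single values in the second. A set is *effectively open* if it is the union of a computably enumerable family of boxes. The next lemma is an instance of the computable Baire category theorem [Br01].

**Lemma 1.** *Fix a computable $p$ and a coin-tossing algorithm. Suppose that, for each sample $x$ and output $y$, the set of $f\in\mathcal F$ for which $y$ is declared wrong is effectively open, uniformly in $x,y$. Let $\beta_n(f)$ be the probability that the algorithm halts with a wrong output on $n$ draws from $p^f$. Let $\delta>0$ be rational. If every box contains, for arbitrarily large $n$, some $f$ with $\beta_n(f)>\delta$, then some computable $f$ has $\beta_n(f)>\delta$ for infinitely many $n$.*

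*Proof.* Write $\beta_n(f)$ as a sum over samples and halting computations. The terms are nonnegative and uniformly lower semicomputable in $f$. Hence the sets
$$O_j=\{f:\beta_n(f)>\delta\text{ for some }n\ge j\}$$
are uniformly effectively open. By assumption they are dense. Put $B_0=\mathcal F$. Search successively for boxes $B_j$ whose closures lie in $B_{j-1}$ and in one of the boxes enumerated into $O_j$, and whose first $j$ coordinates have diameter at most $2^{-j}$. The unique point common to all $B_j$ is computable and lies in every $O_j$. ∎

### B. Two Statistical Lemmas

**Lemma 2.** *For $a$ in a finite set, let $\lambda_a,\mu_a\ge0$ and $0\le w_a\le1$, with $w_a\lambda_a\le1$. Let $k>0$ satisfy $\sum_aw_a^2\lambda_a^2\le2k$. Let the $X_a$ be independent Poisson variables with means $\mu_a$, and put*
$$T=\sum_aw_a\big((X_a-\lambda_a)^2-X_a\big).$$
*Call $a$ a spike if $w_a\mu_a>40$. Put $g_a=\mu_a$ for spikes and $g_a=w_a(\mu_a-\lambda_a)^2$ otherwise, and let $G=\sum_ag_a$.*

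*(a) If $\mu=\lambda$, then $\Pr(T\ge k)\le4/k$.*

*(b) If $G\ge10^4k$, then $\Pr(T<k)\le e^{-3k}$.*

*Proof.* Fix $a$ and drop the subscript. The variable $Z=(X-\mu)^2-X$ has mean 0 and variance $2\mu^2$. Part (a) follows from Chebyshev's inequality.

We also have $Z\ge-2\mu$. For $\mu\ge1/4$ this follows from $Z\ge-\mu-1/4$. For $\mu<1/4$ it follows from $Z+2\mu=(X-1)(X-2\mu)+\mu^2$, since $X$ is a nonnegative integer. The same inequality with $\lambda$ in place of $\mu$ shows that the summand $Y$ of $T$ satisfies $Y\ge-2w\lambda\ge-2$.

Put $\theta=10^{-3}$. We claim that
$$\mathbf E e^{-\theta Y}\le\exp(-\theta g/2+8\theta^2w^2\lambda^2).\tag{B.1}$$

Suppose first that $a$ is not a spike. Then $Y=wZ+2w(\mu-\lambda)(X-\mu)+g$. We use $e^y\le1+y+y^2$ for $y\le1$. Since $-2\theta wZ\le160\theta$,
$$\mathbf Ee^{-2\theta wZ}\le\exp(8\theta^2w^2\mu^2).$$
For $s=-4\theta w(\mu-\lambda)$ we have $|s|\le160\theta$, so
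$$\mathbf Ee^{s(X-\mu)}=\exp(\mu(e^s-1-s))\le\exp(\mu s^2)\le\exp(640\,\theta^2g).$$
Moreover $w^2\mu^2\le2w^2\lambda^2+2g$. The Cauchy–Schwarz inequality now gives
$$\mathbf Ee^{-\theta Y}\le\exp(-\theta g+328\,\theta^2g+8\theta^2w^2\lambda^2),$$
which implies (B.1).

If $a$ is a spike, then $\mu>40$ and $\lambda<\mu/40$. The Chernoff bound gives $\Pr(X\le\mu/2)\le e^{-\mu/8}$. When $X>\mu/2$,
$$Y\ge wX(X-2\lambda-1)\ge w\mu^2/5\ge8\mu .$$
Therefore
$$e^{\theta\mu}\,\mathbf Ee^{-\theta Y}\le e^{2\theta-(1/8-\theta)\mu}+e^{-7\theta\mu}\le e^{-4.9}+e^{-0.28}<1,$$
and (B.1) holds again.

By independence and Markov's inequality, $\Pr(T<k)\le\exp(\theta k-\theta G/2+16\theta^2k)$. This proves (b). ∎

**Lemma 3.** *Let the $\xi_a$ be independent symmetric random variables with $|f_a+\xi_a|\le1$. Suppose $|f_a|\le1/2$ whenever $\xi_a$ is not identically zero. Let $P$ be the law of $n$ draws from $p^f$. Let $Q$ be the law obtained by first choosing $\xi$ and then making $n$ draws from $p^{f+\xi}$. If $\xi'$ is an independent copy of $\xi$, then*
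$$1+4d(P,Q)^2\le\prod_a\mathbf E\cosh\big(\tfrac43np_a\xi_a\xi'_a\big).$$

*Proof.* We have $4d(P,Q)^2\le\chi^2(Q\|P)$. Direct calculation gives
$$1+\chi^2(Q\|P)=\mathbf E\Big(1+\sum_a\frac{p_a\xi_a\xi'_a}{1-f_a^2}\Big)^n,\tag{B.2}$$
where terms with $\xi_a\equiv0$ are omitted. This identity does not require symmetry. The expression in parentheses is nonnegative. Now use $1+y\le e^y$, independence and symmetry. ∎

### C. Proofs of the Theorems

#### Proof of Theorem 1

**The test.** Fix a table $q$. Until further notice, $a$ ranges over its support. Put $m=n/2$, $\lambda_a=mq_a$ and $\mu_a=mp_a$. For $0<\tau\le1$ let
$$u_a=\min\{1,(\tau/q_a)^{1/3}\},\qquad V(\tau)=\sum_a\lambda_a^2u_a^4 .$$
The function $V$ is continuous and tends to 0 with $\tau$, and $V(1)$ is rational. If $V(1)\le2k$, take $\tau=1$. Otherwise search for a rational $\tau$ with $k<V(\tau)<2k$. Put
$$w_a=\min\{u_a^2,1/\lambda_a\},\qquad R=\sum_aq_au_a .$$
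The conditions on $w$ and $\lambda$ in Lemma 2 hold. A finite sequence in which each $a$ occurs $X_a$ times *passes* if
$$T<k\qquad\text{and}\qquad U:=\sum_au_aX_a>mR/2-k .$$
A *Poisson sample* consists of $J$ draws from $p$, where $J$ is an independent Poisson variable of mean $m$. Its counts $X_a$ are independent Poisson variables with means $\mu_a$.

**Claim 1.** *For an absolute constant $C$, if $d(p,q)>C(\rho_{n/\sqrt k}(p)+\sqrt{k/n})$, then a Poisson sample passes with probability at most $e^{-3k}$.*

*Proof.* If $G\ge10^4k$, apply Lemma 2(b). If $mR>4\mathbf EU+8k$, passing requires $U>2\mathbf EU+3k$. This has probability at most $e^{-3k}$, because $\mathbf Ee^U\le\exp((e-1)\mathbf EU)$. It remains to bound $d(p,q)$ when
$$G<10^4k\qquad\text{and}\qquad R\le4\sum_ap_au_a+8k/m.\tag{C.1}$$

We first bound $R$ in terms of the source. The spikes contribute at most $G/m$ to $\sum p_au_a$. For any other $a$, either $w_a=u_a^2$ and $\mu_a^2u_a^4\le2\lambda_a^2u_a^4+2g_a$, or $w_a=1/\lambda_a$ and $\mu_a\le40\lambda_a$. Summing over these $a$ gives
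$$\frac{n^2}{k}\sum p_a^2u_a^4\le\frac4k\big(1600V(\tau)+2G\big)\le18^4 .$$
By (II.1) and (C.1),
$$R\le72\,\rho_{n/\sqrt k}(p)+O(k/n).\tag{C.2}$$

Next we bound $d(p,q)$ in terms of $R$. If $\tau=1$, then $R=1\ge d(p,q)$. Otherwise $q_au_a^3\le\tau$ gives $k<V(\tau)\le m^2\tau R$. The points with $q_a\le\tau$ have total $q$-mass at most $R$. The set $H=\{a:q_a>\max\{\tau,p_a\}\}$ contains no spikes, and on it $u_a^{-2}=q_au_a/\tau$. Hence
$$\sum_{a\in H}1/w_a\le R/\tau+m\le m^2R^2/k+m .$$
By the Cauchy–Schwarz inequality,
$$d(p,q)\le R+\frac1m\Big(G\sum_{a\in H}1/w_a\Big)^{1/2}\le R+100\sqrt{R^2+k/m}.$$
Together with (C.2) and $k\le n$, this proves the claim. ∎

**The learner.** Put
$$A(q)=\sum_{j=0}^ne^{-m}\frac{m^j}{j!}\,\mathbf 1\{x_1,\ldots,x_j\text{ passes the test for }q\}.$$
The condition $A(q)>1/2$ is semidecidable. The learner runs all programs of length at most $k$ in parallel, with auxiliary input $n$. It outputs the first table produced by one of them for which it verifies this condition.

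The halting programs form a prefix-free set, so at most $2^k$ tables are produced. These tables do not depend on the values of the sample. If $q$ is as in Claim 1, then $\mathbf EA(q)\le e^{-3k}$, so $\Pr(A(q)>1/2)\le2e^{-3k}$. Since $2^{k+1}e^{-3k}\le2^{-k}$, part (i) follows.

For (ii), one of the programs produces a table $q$ with $d(p,q)\le n^{-2}$. Consider a Poisson sample from $q$ itself. The first condition of the test fails with probability at most $4/k$. The variable $U$ has mean $mR$ and variance at most $mR$, so the second fails with probability at most
$$mR/(mR/2+k)^2\le1/(2k).$$
Poisson samples from $p$ and $q$ can be coupled to differ with probability at most $mn^{-2}=1/(2n)$. Finally, $\Pr(J>n)\le2/n$. Thus $\mathbf E(1-A(q))\le7/k$ under $p$, and $\Pr(A(q)\le1/2)\le14/k$. ∎

#### Proof of Theorem 2

We use Lemma 1 with $\mathcal F=[-\frac12,\frac12]^{\mathcal N}$ and $\delta=1/3$. Given a box, choose in it a rational $f$ of finite support with all $|f_a|<1/2$.

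The perturbations below satisfy $|\xi_a|\le\frac14\min\{1,(np_a)^{-1/2}\}$, and we set $\xi_a=0$ where $p_a=0$. In each fixed coordinate they tend to zero with $n$. Hence, for large $n$, every resulting $f+\xi$ lies in the box.

**Arbitrary learners.** Declare a table wrong for $g\in\mathcal F$ if its distance from $p^g$ exceeds $c\rho_n(p)$. This is an effectively open condition. Suppose the theorem fails for some learner. Since $f$ is computable, for all large $n$ the event $E$ that the learner outputs a table within $c\rho_n(p)$ of $p^f$ has probability at least $2/3$ under $p^f$.

Choose $u$ feasible in Definition 1, for $t=n$, with $\sum p_au_a\ge\rho_n(p)/2$. Let $\xi_a=\pm u_a/4$ with independent fair signs. Lemma 3 and $\cosh y\le e^{y^2/2}$ give
$$1+4d(P,Q)^2\le e^{1/288},$$
so $d(P,Q)<0.03$. Hence $E$ has probability greater than $0.6$ under $p^{f+\xi}$ for some $\xi$. But
$$d(p^f,p^{f+\xi})=\tfrac18\sum_ap_au_a\ge\rho_n(p)/16>2c\rho_n(p).$$
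On $E$ the output is therefore wrong for $f+\xi$, and $\beta_n(f+\xi)>1/3$. Lemma 1 supplies a computable variant as required by the theorem, a contradiction.

**Total learners.** Declare a table wrong if its error exceeds $c\eta_n(p)$. Put $u_a=\min\{1,(np_a)^{-1/2}\}$, so that $\sum p_au_a=\eta_n(p)$. Let $\xi_a=\pm u_a/8$ with independent fair signs. Every table $q$ satisfies
$$d(q,p^g)\ge\tfrac12\sum_a|q_{2a}-q_{2a+1}-p_ag_a|.\tag{C.3}$$
For $p_a>0$, regard the sign of $q_{2a}-q_{2a+1}-p_af_a$ as the learner's guess at the sign of $\xi_a$, counting zero as positive. The guess exists almost surely because the learner is total. A wrong guess contributes at least $p_au_a/16$ to the right side of (C.3) for $g=f+\xi$.

By (B.2), two sign patterns that differ only at $a$ give sample laws with $\chi^2\le e^{1/12}-1$, and hence with distance below $0.15$. So each guess is wrong with probability at least $0.42$.

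Let $Z\in[0,1]$ be the proportion of wrong guesses, weighted by $p_au_a$. Since $\mathbf EZ\ge0.42$, we have $\Pr(Z>0.1)\ge0.32/0.9>1/3$. When $Z>0.1$, the error exceeds $\eta_n(p)/160$. Thus $\beta_n(f+\xi)>1/3$ for some $\xi$, and Lemma 1 applies. ∎

#### Proof of Theorem 3

**Part (i).** For large $N$, every $p\in\mathcal P(N,k)$ has $K_n(p)\le2k$. Apply Theorem 1 with parameter $2k$. By (II.2), the error bound is
$$O\big((Nk)^{1/4}n^{-1/2}+\sqrt{k/n}\big).$$
This is at most $1/5$ if $C'$ is large, since $k\le\sqrt{Nk}$. The failure probability tends to zero with $N$.

**A reduction for (ii) and (iii).** Call a table on $\{0,\ldots,N-1\}$ *misleading* if, on $n$ draws from it, the learner halts with error greater than $1/5$ with probability greater than $1/3$. The misleading tables can be enumerated from $N,k,n$. If there are any, the first one enumerated has complexity $O(\log N)$, because $k,n\le N$. For large $N$ it belongs to $\mathcal P(N,k)$, and the learner fails on it. So it suffices to find a misleading table of any complexity.

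**Part (iii).** Let $p$ be uniform on $\{0,\ldots,\lfloor N/2\rfloor-1\}$, and let the $f_a$ be independent fair signs. For at least 97% of these $a$, neither form occurs in the sample. Given the sample, the corresponding signs are still fair. By (C.3), the expected error is at least $0.485$. The error is at most 1, so it exceeds $1/5$ with probability at least $0.285/0.8>1/3$. Hence some $p^f$ is misleading.

**Part (ii).** All terms $o(1)$ refer to $N\to\infty$ and are uniform in $k$ and $n$. Put
$$\ell=\lceil\log N\rceil,\qquad \lambda=1\big/\big\lfloor\ell^3\sqrt{N/k}/4\big\rfloor .$$
Then $N\lambda\ge4n$ and $N\lambda\to\infty$. For large $N$ we also have $\lambda\le5\sqrt{k/N}/\ell^3$, so $\lambda\ell^2=o(1)$.

We construct two laws on $[0,1]$ with equal low moments. Let $y_j=j^2/\ell^2$ for $1\le j\le\ell$, and put
$$\omega(y)=\prod_{j=1}^{\ell}(1-y/y_j),\qquad \Psi(y)=y(y-\lambda)(y-2\lambda)\,\omega(y).$$
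Give each of the $\ell+3$ roots $y$ of $\Psi$ the signed weight $\sigma(y)=\lambda^2/\Psi'(y)$. Lagrange interpolation gives
$$\sum_y\sigma(y)y^i=0\qquad(0\le i\le\ell+1).\tag{C.4}$$
Since $1\ge\omega(\lambda)\ge\omega(2\lambda)\ge1-4\lambda\ell^2$, the first three weights are
$$\sigma(0)=\tfrac12,\qquad\sigma(\lambda)=-\frac1{\omega(\lambda)}=-1-o(1),\qquad\sigma(2\lambda)=\frac1{2\omega(2\lambda)}=\tfrac12+o(1).$$
For the other roots,
$$|y_j\omega'(y_j)|=\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(\ell-j)!\,(\ell+j)!}{2\,(\ell!)^2}\ge\frac12 .$$
Thus $|\sigma(y_j)|\le3\lambda^2/y_j^2$ for large $N$. Consequently
$$\sum_j|\sigma(y_j)|\le4\lambda^2\ell^4\le\frac{100k}{N\ell^2},\qquad\sum_jy_j|\sigma(y_j)|\le5\lambda^2\ell^2=o(\lambda).\tag{C.5}$$
The positive and negative parts of $\sigma$ have the same mass, which lies between 1 and $1+o(1)$. Normalize them to probability laws $\nu_+$ and $\nu_-$.

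Draw $r_0,\ldots,r_{N-1}$ independently from one of these laws. Put $p_a=r_a/\sum_br_b$, taking $p$ uniform if the sum is zero. Call $a$ *exceptional* if $r_a>2\lambda$. By (C.5) and Markov's inequality, with probability $1-o(1)$ there are at most $k/\ell^{3/2}$ exceptional points, and their values $r_a$ sum to $o(N\lambda)$. Hence the following hold with probability $1-o(1)$.

- Under $\nu_-$, all other $r_a$ equal $\lambda$. So $p$ is within $o(1)$ of uniform. It is described by $N$, $1/\lambda$ and the exceptional points with their values. This takes $O(\ell+k/\sqrt\ell)=o(k)$ bits, so $p\in\mathcal P(N,k)$.
- Under $\nu_+$, each of the values $0$ and $2\lambda$ occurs $(\frac12+o(1))N$ times. So $p$ is at distance at least $\frac12-o(1)$ from uniform.

In both cases $\sum_a r_a=(1+o(1))N\lambda$.

We now compare the samples. Given $r$, let the $X_a$ be independent Poisson variables with means $r_a$. Expand $e^{-y}y^j/j!$ in powers of $y$ and use (C.4). Since all moments lie in $[0,1]$, the two unconditional laws of $X_a$ are at distance at most
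$$\sum_{i>\ell+1}2^i/i!=o(1/N).$$
The two laws of the whole vector $X$ are therefore at distance $o(1)$.

Arrange $X_a$ copies of each $a$ in random order. With probability $1-o(1)$ the resulting sequence has length at least $n$. Given $r$ and such a length, its first $n$ terms are i.i.d. draws from $p$. It follows that the two unconditional laws of a sample of size $n$ are at distance $o(1)$.

Suppose the learner succeeds on all of $\mathcal P(N,k)$. Under $\nu_-$ it outputs a table within $1/4$ of uniform with probability at least $2/3-o(1)$. It therefore does the same under $\nu_+$. There, outside an event of probability $o(1)$, such an output has error at least $1/4-o(1)>1/5$. So a misleading table exists, and the reduction gives a contradiction. ∎

#### Proof of Theorem 4

**Part (i): the generator.** Let $q^{i,n}$ be the output of the $i$th Turing machine on input $n$, where $i\ge1$. Admit it as a candidate once $q^{i,1},\ldots,q^{i,n}$ have all turned out to be tables satisfying
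$$d(q^{i,j},q^{i,j'})\le2^{-j}\qquad(j\le j'\le n).$$
For each $i$, either only finitely many candidates are admitted, or there is a probability mass function $p^{(i)}$ with $d(q^{i,n},p^{(i)})\le2^{-n}$ for all $n$. Every computable $p$ is some $p^{(i)}$.

For a candidate $q=q^{i,n}$ and $a$ in its support, put
$$\lambda_a=nq_a/2,\qquad s_a=(1-q_a)^n,\qquad D=\sum_a\lambda_a^2s_a^2,\qquad k=\sqrt D .$$
Discard the candidate unless the rational number $D$ is at least $i^2$. Put $w_a=s_a/\sqrt k$. Since $s_a\le e^{-2\lambda_a}$ and $\sum w_a^2\lambda_a^2=k$, Lemma 2 applies with $\mu_a=np_a/2$.

The generator draws a Poisson variable $J$ of mean $n/2$, and runs forever if $J>n$. Otherwise it searches over all $i$ in parallel for a candidate that satisfies three conditions.

1. Every $q_a$, $a\in\mathcal N$, differs from the frequency of $a$ in the full sample by less than $n^{-1/4}$.
2. The sum $W$ of $\lambda_a^2s_a$ over the points absent from the full sample is at least $D/2$.
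3. The counts in $x_1,\ldots,x_J$ give $T<k$.

It takes the first such candidate it finds and outputs an absent point $a$ with probability $\lambda_a^2s_a/W$.

**Halting.** Suppose $p^{(i)}=p$. The function $y^2(1-y)^{2n}$ has Lipschitz constant at most $2n+2$ on $[0,1]$. Hence
$$D=\frac{n^2}{4}\binom{2n+2}{2}^{-1}\Phi_{2n+2}(p)+o(1)\longrightarrow\infty .$$
At a cost of $n2^{-n}$ in probability, we may assume that the sample comes from $q^{i,n}$ itself.

The expected sum of the squared frequency errors is at most $1/n$, so condition 1 fails with probability at most $n^{-1/2}$. The events that different points are absent are pairwise negatively correlated. Thus $\mathbf EW=D$ and $\operatorname{Var}W\le\sum\lambda_a^4s_a^3\le D$, so condition 2 fails with probability at most $4/D$. The probability that $J>n$ or that condition 3 fails is at most $2/n+4/k$. The generator therefore halts with probability tending to 1.

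**Correctness.** For a given source, the numbers $k$ and $G$ depend only on $i$ and $n$. If $G\ge10^4k$, the candidate satisfies condition 3 with probability at most $e^{-3k}$. If $G<10^4k$, then, since points with $p_a=0$ are not spikes,
$$\sum_{a:\,p_a=0}\lambda_a^2s_a\le\sqrt k\,G<10^4k^{3/2}.$$
If such a candidate is chosen, condition 2 bounds the conditional probability of an impossible output by $2\cdot10^4/\sqrt k$.

Fix an integer $\kappa$. For each $i<\kappa$, the probability that candidate $i$ is chosen with $k<\kappa$ tends to zero. Indeed, either it is eventually not admitted, or $p^{(i)}\ne p$ and condition 1 fails with probability tending to 1, or $p^{(i)}=p$ and $k\to\infty$. Every chosen candidate has $k\ge i$. So the probability of an impossible output is at most
$$o(1)+\sum_{i\ge1}e^{-3\max\{i,\kappa\}}+2\cdot10^4/\sqrt\kappa .$$
Letting $n\to\infty$ and then $\kappa\to\infty$ proves (i).

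**Part (ii): sufficiency.** For $f$ with values in $\{-1,0,1\}$ we have $\Phi_n(p^f)\ge\Phi_n(p)/2$. So part (i) applies.

**Necessity.** We use Lemma 1 with $\mathcal F=\{-1,0,1\}^{\mathcal N}$. Declare an output wrong for $f$ if it occurs in the sample or is excluded by $f$.

Suppose the coordinates of $f$ are chosen independently at random. The likelihood of a sample with counts $X_b$ depends on $f_a$ through the factor
$$(1+f_a)^{X_{2a}}(1-f_a)^{X_{2a+1}} .$$
If a form is absent, the value of $f_a$ that excludes it maximizes this factor. We obtain the following fact.

($*$) *The posterior probability that an absent form is excluded is at least its prior probability of being excluded.*

Now suppose $\Phi_t(p)\le B$ for infinitely many $t$, and that a generator is productive on all the computable variants. Fix an integer $r\ge1$ with $8Be^{-r}\le1/10$. Consider a box that fixes the coordinates in a finite set $F$. By shrinking the box, we may assume $p_a\le1/2$ outside $F$. Let $f$ be the member of the box that vanishes outside $F$.

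Take a large $t$ with $\Phi_t(p)\le B$, and put $n=4(r+1)t$. Then
$$\sum_a(tp_a)^2(1-p_a)^{t-2}\le4B.\tag{C.6}$$
Call $a\notin F$ *heavy* if $tp_a>1$ and *light* otherwise. We have $(1-y/2)^4\le1-y$ for $0\le y\le1/2$. So, under $p^f$, the probability that some form of a heavy point is absent is at most
$$2\sum_{a\text{ heavy}}(1-p_a)^{(r+1)t}\le8Be^{-r}\le1/10 .$$
All permitted forms of points in $F$ occur with probability tending to 1. Let $E$ be the event that the generator outputs an absent form of a light point. By productivity, $E$ has probability at least $0.7$ under $p^f$ for large $t$.

For light $a$, let $\xi_a$ equal $1$ and $-1$ with probability $\delta$ each and $0$ otherwise, independently. Put $\xi_a=0$ elsewhere. Light points satisfy $np_a\le4(r+1)$ and $(1-p_a)^{t-2}\ge1/e$. Hence (C.6) gives
$$\sum_{a\text{ light}}(np_a)^2\le64e(r+1)^2B.$$
By Lemma 3,
$$1+4d(P,Q)^2\le\prod_{a\text{ light}}\Big(1+4\delta^2\big(\cosh(\tfrac43np_a)-1\big)\Big)\le e^{C_B\delta^2},$$
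where $C_B$ depends only on $B$ and $r$. Fix a rational $\delta\in(0,1/2)$, independent of the box and of $t$, that makes $d(P,Q)\le1/10$.

Then $E$ has probability at least $0.6$ under the mixture. By ($*$), $\mathbf E\beta_n(f+\xi)\ge0.6\,\delta$. So the box contains a point with $\beta_n>\delta/2$. Lemma 1 gives a computable variant on which the generator errs with probability greater than $\delta/2$ infinitely often. This contradicts productivity.

**Total generators.** Given a box that fixes the coordinates in $F$, choose all other coordinates to be independent fair signs. The generator almost surely gives an output. The probability that this is an absent permitted form of a point in $F$ tends to zero. Every other output either is already wrong or, by ($*$), is excluded with conditional probability at least $1/2$. Thus, for large $n$, the box contains an $f$ with $\beta_n(f)>1/3$. Lemma 1 completes the proof. ∎
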